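# Factor then Compare: A Short Proof that Mistakes Reverse Unstable Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem behind Predict then Interpolate (Bao, Chang and Barzilay, 2021). The theorem says that when two environments exchange classifiers, an unstable feature has covariances of opposite signs with the label in the two sets of mistakes. We show that the feature–label table of the mistakes is, up to row weights, the entrywise product of one environment's table and the other's with its labels swapped. The signs then follow by comparing the two entries in each row. The argument does not need the original assumption that labels are balanced among the mistakes. Like the original proof, it takes the unstable feature to be binary, and we show that the statement is false for a feature with three values.

## 1 Introduction

Group distributionally robust optimization (DRO) controls the risk on every mixture of a given collection of groups (Sagawa et al., 2020). It can therefore protect against an unstable correlation when some mixture is free of that correlation. Bao et al. (2021) build such groups by training a classifier in one environment and sorting the examples of another into correct and incorrect predictions. Their Theorem 1 justifies this construction: the unstable covariance takes both signs among the groups, so it vanishes on some mixture.

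Their proof works backward from the covariance. It expands the covariance as a sum over two copies of the data, reduces the sum using label balance among the mistakes, and then transforms the hypothesis to match.

In this work, we compute the distribution of the mistakes first. In any mistake, one of the label and the prediction is 0 and the other is 1. The stable feature therefore contributes the same factor to both kinds of mistake. What remains is a comparison of the form

$$ab<(a+\delta)(b+\delta),\qquad a,b\ge 0,$$

where $\delta>0$ is the gap between the covariances in the two environments.

The complete proof is in Appendix A.1 and relies on no earlier result. It gives both strict inequalities of the original theorem under weaker assumptions.

## 2 Related work

**Partitioning by mistakes:** The theorem and its probabilistic model are due to Bao et al. (2021). Bao et al. (2022) review the result and use it for transfer across tasks. The original proof is the only earlier one we know. Its last steps contain a factorization like our Proposition 1 and a comparison of products at $x_2=1$. Our contribution is to see that factoring first, and comparing at both values of $x_2$, makes the preceding reductions and the balance assumption unnecessary. Their second theorem, a bound that does not determine a sign, is neither used nor reproved here.

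**Sampling and odds ratios:** Keeping an example with the probability that a model assigns to the wrong label is the local case-control sampling of Fithian and Hastie (2014). They observe that this subtracts the model's log-odds from the true log-odds at each input. Proposition 1 is a version of that observation with the stable feature summed out. The separation of stable and unstable contributions under conditional independence is familiar from naive Bayes and is used by Eastwood et al. (2023). Measuring association in a $2\times2$ table by cross products, whose ratio ignores row weights, is classical (Edwards, 1963; Mosteller, 1968).

## 3 Method

We work in the setting of Bao et al. (2021). Environments $E_i$ and $E_j$ have distributions $P_i$ and $P_j$ over a stable feature $X_1$, an unstable feature $X_2$ and a label $Y\in\{0,1\}$. Stability means that

$$P_i(x_1,y)=P_j(x_1,y).$$

As they do, we use discrete notation. For a general $X_1$, sums over $x_1$ become integrals of densities.

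### 3.1 Algorithm

Predict then Interpolate fits a classifier $f_i$ to each environment, splits every other environment according to whether $f_i$ is right, and runs group DRO on the pieces.

In its analysis, $f_i$ outputs the label $y$ with probability $P_i(y\mid x_1,x_2)$. By the definition of conditional probability, its mistakes on $E_j$ have distribution

$$P_j^{i\times}(x_1,x_2,y)=\frac1\varepsilon\,P_j(x_1,x_2,y)\,P_i(1-y\mid x_1,x_2), \tag{1}$$

where $\varepsilon$ is the probability of a mistake. Exchanging $i$ and $j$ defines $P_i^{j\times}$.

As in the original statement, these distributions are assumed to exist. That is, each conditional is defined on the inputs to which it is applied, and each error probability is positive. Appendix B.2 relaxes the first requirement.

### 3.2 A toy example

Let $Y$ be a fair bit, and let $X_1$ and $X_2$ be copies of $Y$ corrupted by independent flips. The feature $X_1$ agrees with $Y$ with probability $0.75$ in both environments. The feature $X_2$ agrees with $Y$ with probability $0.9$ in $E_1$ and $0.8$ in $E_2$.

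There are two ways for $f_1$ to err on $E_2$:

- The label equals $X_2$ and the prediction does not. This has weight $0.8\times0.1$.
- The prediction equals $X_2$ and the label does not. This has weight $0.2\times0.9$.

Proposition 1 below shows that all other factors are common to the two cases. So $X_2$ agrees with the label on only $4/13$ of these mistakes. On the mistakes of $f_2$ in $E_1$, the two weights trade places and the fraction is $9/13$.

**Remark:** The randomized prediction in the original model matters. If $X_1$ had accuracy $0.95$ and $f_1$ returned the more likely label, it would always output $X_1$. Its mistakes on $E_2$ would then keep the agreement rate $0.8$.

### 3.3 Theoretical analysis

We record the joint distributions of $(X_2,Y)$ in three tables, with rows indexed by the value $z$ of $X_2$:

$$p_{zy}=P_i(z,y),\qquad q_{zy}=P_j(z,y),\qquad m_{zy}=P_j^{i\times}(z,y).$$

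The statements of this section are proved in Appendix A.

**Proposition 1.** *If $X_1$ and $X_2$ are independent given $Y$ in both environments, then*

$$m_{zy}=w_z\,q_{zy}\,p_{z,1-y},$$

*where $w_z$ does not depend on $y$ and is positive whenever $P_i(X_2=z)>0$.*

In words, the stable feature affects how many mistakes fall in a row, but not how they divide between the labels.

**Theorem 1.** *Let $X_2\in\{0,1\}$ have the same marginal distribution in $E_i$ and $E_j$, and be independent of $X_1$ given $Y$ in both. If $\mathrm{Cov}(X_2,Y;P_i)>\mathrm{Cov}(X_2,Y;P_j)$, then*

$$\mathrm{Cov}(X_2,Y;P_j^{i\times})<0<\mathrm{Cov}(X_2,Y;P_i^{j\times}).$$

This contains Theorem 1 of Bao et al. (2021). They assume uniform labels, so their condition $\sum_yP_i(x_2\mid y)=\sum_yP_j(x_2\mid y)$ reads $2P_i(x_2)=2P_j(x_2)$, which is our condition on the marginals. They introduce the restriction $x_2\in\{0,1\}$ inside their proof, and Section 4 shows that it cannot be dropped.

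Covariance varies continuously along the segment from $P_j^{i\times}$ to $P_i^{j\times}$. Some mixture of the two therefore has covariance zero. This is the oracle distribution that the algorithm needs.

The same computation describes what happens without conditional independence or equal marginals. It suffices that the environments differ only in the distribution of $(X_2,Y)$, a type of shift studied by Makar et al. (2022). Write $\mathrm{OR}(r)=r_{00}r_{11}/(r_{01}r_{10})$ for the odds ratio of a table $r$.

**Theorem 2.** *Let $X_2\in\{0,1\}$, and let $P_i$ and $P_j$ be strictly positive. In place of stability, assume $P_i(x_1\mid x_2,y)=P_j(x_1\mid x_2,y)$. Then*

$$\mathrm{OR}(m)=\mathrm{OR}(q)/\mathrm{OR}(p).$$

*In particular, $\mathrm{Cov}(X_2,Y;P_j^{i\times})<0$ if and only if $\mathrm{OR}(p)>\mathrm{OR}(q)$.*

## 4 Results

***Which parts of the original argument disappear?*** The original proof compares the two kinds of mistake only at $x_2=1$. One row does not determine the sign of a covariance, so that proof also assumes that the mistakes have uniform labels, and needs a chain of reductions to bring this assumption to bear. The assumption constrains the behavior of the classifier and is not ensured by balancing the data. Our comparison holds in both rows at once, and two rows determine the sign. We need no expansion over two copies of the data and no label balance in any distribution. The stable feature is summed out once and never reappears.

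***Must the unstable feature be binary?*** The original statement does not mention the range of $X_2$. It cannot be read as covering all ranges, as the following result shows (Appendix B.1).

**Proposition 2.** *There are two environments in which $X_2$ takes three values, all other hypotheses of Theorem 1 hold, and both conclusions fail. Moreover, the labels are uniform in both environments and in all sets of correct and incorrect predictions.*

## 5 Conclusion

The sign reversal behind Predict then Interpolate follows from a product formula for the table of mistakes and one comparison per row. This proves the theorem without assuming balanced labels. The formula also identifies the odds ratio as the quantity that decides the sign, and shows that the covariance statement does not extend to arbitrary non-binary features.

## A Theoretical analysis

### A.1 The main theorem

**Proof of Proposition 1.** Let $s_y(x_1)=P_i(x_1\mid y)=P_j(x_1\mid y)$. Sum (1) over those $x_1$ with $P_i(x_1,z)>0$. By conditional independence,

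$$
m_{zy}=\frac1\varepsilon\sum_{x_1}s_y(x_1)\,q_{zy}\;\frac{s_{1-y}(x_1)\,p_{z,1-y}}{P_i(x_1,z)}
=q_{zy}\,p_{z,1-y}\;\underbrace{\frac1\varepsilon\sum_{x_1}\frac{s_0(x_1)\,s_1(x_1)}{P_i(x_1,z)}}_{w_z}. \tag{2}
$$

Since $m$ is not identically zero, some $x_1$ has $s_0(x_1)s_1(x_1)>0$. This $x_1$ contributes a positive term to $w_z$ whenever $P_i(X_2=z)>0$. ∎

**Proof of Theorem 1.** Let $\delta>0$ be the difference of the two covariances. Then $X_2$ is not constant, so $w_0,w_1>0$. The tables $p$ and $q$ have the same row sums and the same column sums. Hence $\delta=p_{11}-q_{11}$, and

$$p-q=\begin{pmatrix}\delta&-\delta\\-\delta&\delta\end{pmatrix}.$$

By (2), for each $z\in\{0,1\}$,

$$m_{zz}=w_z\,q_{zz}\,p_{z,1-z}\;<\;w_z\,(q_{zz}+\delta)(p_{z,1-z}+\delta)=m_{z,1-z}. \tag{3}$$

The entries of $m$ are nonnegative and sum to one, so

$$\mathrm{Cov}(X_2,Y;P_j^{i\times})=m_{11}-(m_{10}+m_{11})(m_{01}+m_{11})=m_{00}m_{11}-m_{01}m_{10}<0. \tag{4}$$

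Exchanging $i$ and $j$ turns $q_{zy}\,p_{z,1-y}$ into $p_{zy}\,q_{z,1-y}$, which swaps the two products in each row. This reverses (3) and (4), giving $\mathrm{Cov}(X_2,Y;P_i^{j\times})>0$. ∎

### A.2 The odds ratio

**Proof of Theorem 2.** Equation (2) holds with $s_y(x_1)$ replaced by the common conditional $P_i(x_1\mid z,y)$, and all its terms are positive. The row weights cancel from the odds ratio:

$$\mathrm{OR}(m)=\frac{(q_{00}\,p_{01})(q_{11}\,p_{10})}{(q_{01}\,p_{00})(q_{10}\,p_{11})}=\frac{\mathrm{OR}(q)}{\mathrm{OR}(p)}.$$

By the identity in (4), the covariance is negative exactly when $\mathrm{OR}(m)<1$. ∎

## B Additional results

### B.1 A three-valued counterexample

**Proof of Proposition 2.** Obtain $X_1$ by flipping $Y$ with probability $1/4$, independently of $(X_2,Y)$. Define $p$ and $q$ by the table below, where each pair lists the entries for $y=0$ and $y=1$.

| $z$ | $38\,p$ | $38\,q$ | $90\,m$ |
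|---|---|---|---|
| $-6$ | $(0,1)$ | $(1,0)$ | $(5,0)$ |
| $0$ | $(12,4)$ | $(4,12)$ | $(4,36)$ |
| $1$ | $(7,14)$ | $(14,7)$ | $(36,9)$ |

The tables $p$ and $q$ have equal row sums and uniform labels. To verify the last column, let $(a,b)$ be a row of $38p$. By (2), the corresponding row of $m$ is, up to a constant common to all rows,

$$\Big(\frac1{3a+b}+\frac1{a+3b}\Big)\,(b^2,a^2).$$

This gives $(4/3,\,0)$, $(16/15,\,48/5)$ and $(48/5,\,12/5)$. Multiplying by $15/4$ gives the last column. The table of $P_i^{j\times}$ is $m$ with its columns swapped.

Both sets of mistakes thus have uniform labels. So do the mistakes of each classifier in its own environment, by (2) with the two tables equal. By subtraction, so do all sets of correct predictions.

A table $r$ with uniform labels has covariance $\frac12\sum_z z\,(r_{z1}-r_{z0})$. Therefore

$$\mathrm{Cov}(X_2,Y;P_i)=\tfrac1{76}>-\tfrac1{76}=\mathrm{Cov}(X_2,Y;P_j),$$

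while $\mathrm{Cov}(X_2,Y;P_j^{i\times})=\frac1{60}>0$ and $\mathrm{Cov}(X_2,Y;P_i^{j\times})=-\frac1{60}<0$. ∎

### B.2 Inputs that occur in only one environment

Suppose each classifier predicts arbitrarily on inputs that its own environment never produces. Theorem 1 still holds, provided $X_1$ does not determine $Y$. This proviso supplies an $x_1$ with $s_0(x_1)s_1(x_1)>0$, so (3) holds for the mistakes on inputs that $E_i$ produces.

Now suppose $P_i(x_1,z)=0$. Since $p_{zz}\ge\delta>0$, we have $s_z(x_1)=0$, so this input can only carry the label $1-z$ in $E_j$. Any further mistakes of $f_i$ therefore add to the larger side of (3). In the same way, $q_{z,1-z}\ge\delta$ shows that any further mistakes of $f_j$ have label $z$, and add to the larger side of the reversed inequality.
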